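# The Exact Limit of Dynamic Benchmarks under Label Noise and Annotator Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic benchmark trains new models on the failures of old ones. Existing theory guarantees progress only when labels are noiseless and annotators sample failures faithfully. We drop both assumptions and determine the best guarantee that any design can offer. Suppose model builders minimize risk up to an additive error $\epsilon$, and the best model has risk $\mathrm{OPT}$. Under arbitrary label noise, a simple design converges to risk at most $\kappa\cdot\mathrm{OPT}$, where $\kappa=\frac{1+2\epsilon}{1-2\epsilon}$, and no design guarantees a smaller factor. If annotators may favor some failures over others by a factor of $\Gamma$, adaptively in every round, the optimal factor is exactly $\max\{(1+\Gamma\kappa)/2,\ 1+\Gamma(\kappa-1)\}$. Any larger factor is attained, up to an additive $\alpha$, in $O(\log^2(1/\alpha))$ rounds. The design for biased annotators weights past data and past models by the reciprocal of their age, and its analysis rests on the discrete Hilbert transform. Finally, for VC dimension $d$, we show that $d/\xi^2$ adversarial examples are necessary and sufficient, up to logarithmic factors, to reach risk $(1+\xi)\mathrm{OPT}+\alpha$.

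## 1 Introduction

Static benchmarks saturate while models still fail on important cases. Dynamic benchmarks address this by asking annotators for examples that fool the current model and training the next model on what they find (Nie et al., 2020; Kiela et al., 2021).

There are two standard objections. First, a good model fails mostly on mislabeled or ambiguous examples, so the benchmark fills up with noise. Second, annotators do not sample failures faithfully. They exploit whichever weaknesses are easy to find, and the data can drift away from the task (Bowman & Dahl, 2021).

Shirali, Abebe and Hardt (2023) gave the first formal model of the process. Their model builders can get within $\epsilon$ of the best risk on any given distribution, and the purpose of the benchmark is to do better than that. With noiseless labels and ideal annotators, they show that the usual path design guarantees risk $\Theta(\epsilon^2)$ and that a depth-two hierarchy guarantees $\Theta(\epsilon^3)$. Under label noise their result is negative: the benchmark concentrates on the noisy examples. This leaves open whether dynamic benchmarks offer any provable benefit once the two objections are taken into account.

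### 1.1 Our contributions

Let $\mathrm{OPT}$ be the smallest risk in the hypothesis class. A static benchmark guarantees risk $\mathrm{OPT}+\epsilon$. We first ask:

> **Question 1:** *With arbitrary label noise, what is the smallest risk that a dynamic benchmark can guarantee?*

The answer is $\kappa(\epsilon)\cdot\mathrm{OPT}$, where
$$\kappa(\epsilon)=\frac{1+2\epsilon}{1-2\epsilon}.$$
A simple design approaches this value on every distribution (Theorem 3.1). No design guarantees a smaller factor, however long it runs (Theorem 3.2). Dynamic data collection therefore turns the builders' additive error into a relative error. For $\epsilon=5\%$ and $\mathrm{OPT}=1\%$, the static guarantee is $6\%$ and the dynamic limit is about $1.22\%$.

> **Question 2:** *What remains possible if annotators choose which failures to report?*

We let annotators distort the error distribution by a factor of up to $\Gamma$. They may choose the distortion afresh after seeing each model. Designs that train only on fresh data can then fail to beat a coin flip, even without label noise (Proposition 3.3). Our main result is that the optimal factor is nevertheless finite for every $\Gamma$ and every $\epsilon<1/2$, and that it equals
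$$c(\epsilon,\Gamma)=\max\Big\{\frac{1+\Gamma\kappa(\epsilon)}{2},\ \ 1+\Gamma\big(\kappa(\epsilon)-1\big)\Big\}\tag{1}$$
(Corollary 4.3). Note that $c(\epsilon,1)=\kappa(\epsilon)$. In particular, bounded bias never prevents convergence to zero risk on a realizable problem. This remains true when annotators ignore most failures altogether, provided they find a fixed fraction of them.

These results concern distributions. In Section 5 we count examples, and show that the exponential advantage of adversarial examples over ordinary ones survives arbitrary label noise.

### 1.2 Related works

Our model extends that of Shirali et al. (2023), who also point out the connection to boosting.

The closest results on noise come from agnostic boosting, introduced by Ben-David, Long and Mansour (2001). A booster that can reweight the underlying distribution at will reaches $\mathrm{OPT}/(1/2-\epsilon)$ (Gavinsky, 2003), and in fact the optimal $\mathrm{OPT}/(1-2\epsilon)$ (Feldman, 2010). A dynamic benchmark sees only errors. Our results show that this restriction costs exactly a factor of $1+2\epsilon$.

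The design of Section 3 uses known ingredients: logistic weights (see Bradley & Schapire, 2007), clipped scores, and the balancing step of Feldman (2010) and Kalai and Kanade (2009). The analyses in these works require the booster to control its training distribution, which fails with biased annotators.

Ideal annotators are the random counterexample oracle of Angluin and Dohrn (2017). Using clipped votes, Głuch and Urbanke (2021) learn a VC class to risk $\alpha$ from $d\cdot\mathrm{polylog}(1/\alpha)$ counterexamples. Braverman et al. (2026) treat a broader family of symmetric counterexample generators. All three works assume realizability.

The harmonic design of Section 4 is a variant of fictitious play (Brown, 1951). Assos et al. (2023) solve games in which both players are available only through best responses, by excluding long triangular patterns of payoffs. Our argument has a similar aim. It draws on the classical link between triangular matrices and the Hilbert kernel (Kwapień & Pełczyński, 1970).

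Our bias model is an adaptive analogue of sensitivity models in causal inference (Tan, 2006). Randomized predictions are known to improve optimal constants in other noise models (Blanc, 2026).

## 2 Problem formulation

Let $\mathcal D$ be an arbitrary distribution on $\mathcal X\times\{-1,1\}$ and let $\mathcal H$ be a class of classifiers. Write $R_{\mathcal P}(h)=\Pr_{\mathcal P}(h(x)\ne y)$, $R=R_{\mathcal D}$, and $\mathrm{OPT}=\inf_{f\in\mathcal H}R(f)$. Fix $\epsilon\in(0,1/2)$. A *design* is a finite, possibly adaptive, sequence of four kinds of operations.

1. **Model building.** Given a distribution $\mathcal P$ assembled by the design, the builders $\mathcal A$ return a classifier $h$ with $R_{\mathcal P}(h)\le\inf_{f\in\mathcal H}R_{\mathcal P}(f)+\epsilon$. The answer is otherwise arbitrary and may depend on the history.
2. **Data collection.** Given a classifier $g$ assembled by the design, the annotators choose a function $b(x,y)\in[0,1]$, which may depend on $g$ and the history. They return the measure with density $b(x,y)\mathbb 1\{g(x)\neq y\}$ with respect to $\mathcal D$. Its mass $Z$ is the *success rate*, and its normalization is the *error distribution*.
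3. **Model combination.** Form a classifier whose prediction at $x$ is a function of the predictions at $x$ of the models built so far.
4. **Data combination.** Form a mixture of the collected distributions.

One can picture data collection as a series of attempts. Each attempt draws an example from $\mathcal D$. If the example fools $g$, it is reported with probability $b(x,y)$. We call the annotators

- *ideal* if always $b\equiv1$;
- *$\Gamma$-biased* if always $b\ge1/\Gamma$;
- *$\Gamma$-covering* if always $Z\ge R(g)/\Gamma$.

Biased annotators are covering, but covering annotators may miss entire regions.

A *randomized classifier* $G$ is a finitely supported distribution over classifiers, and its risk is the expected risk. Put $\pi_G(x,y)=\Pr(G(x)\ne y)$. If $p(x)\in[0,1]$ is a function of the built models' predictions, then thresholding $p$ at a uniformly random level gives a randomized classifier that predicts $1$ with probability $p(x)$.

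To collect data against $G$, we show each attempt a fresh draw from $G$ and pool the reports. This combines operations 2 and 4. The pooled measure has a density $q$ with $0\le q\le\pi_G$. For the three kinds of annotators we have, respectively,
$$q=\pi_G,\qquad q\ge\pi_G/\Gamma,\qquad \mathbb E\,q\ge\mathbb E\,\pi_G/\Gamma .$$
A *round* consists of one such collection and at most one call to $\mathcal A$. The output of a design may be randomized.

We allow two things beyond Shirali et al. (2023): combinations other than a weighted majority vote, and mixture weights that reflect success rates. Both make our lower bound stronger. The design of Theorem 4.1 needs neither.

The *limit of dynamic benchmarking* is the infimum of all $c$ with the following property. For every $\alpha>0$, some design has output risk at most $c\cdot\mathrm{OPT}+\alpha$ for all $\mathcal D$, $\mathcal H$, $\mathcal A$ and all annotators of the given kind.

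**Notation.** Expectations are over $(x,y)\sim\mathcal D$. Let $\sigma(m)=1/(1+e^{-m})$ and $\operatorname{sign}(0)=1$. Let $\operatorname{clip}_M$ be the projection onto $[-M,M]$, and $H_n=\sum_{j=1}^n1/j$. Our designs take a tolerance $\alpha\in(0,1/2)$ and a slack $\zeta\in(0,1/2-\epsilon)$. We put
$$\gamma=1-2(\epsilon+\zeta),\qquad \kappa'=\kappa(\epsilon+\zeta)=\frac{2-\gamma}{\gamma}.$$
For a step size $\eta\le1/2$ and a clipping level $M\ge1$, define
$$K=\lceil4M^2/\eta^2\rceil,\qquad\omega_k\propto\Big(1-\frac{\eta^2}{4M}\Big)^{K-k},\qquad\sum_{k=1}^K\omega_k=1.\tag{2}$$
All proofs are in Appendix A.

## 3 Logistic dynamic benchmarks

We begin with ideal annotators. The design maintains a score that summarizes the models built so far. The model in the loop is randomized, so some examples that the score already classifies correctly are still collected.

> **Logistic dynamic benchmarking.** Set $\eta=\zeta/2$, $M=\ln\frac{4}{\gamma\alpha}$ and $s_1=0$. For $k=1,\dots,K$:
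>
> 1. Collect data against the classifier that predicts $1$ with probability $\sigma(s_k(x))$.
> 2. Train $h_k$ on this data, and let $g_k=\operatorname{sign}(s_k)$.
> 3. Set $s_{k+1}=\operatorname{clip}_M\big(s_k+\tfrac\eta2(h_k-\gamma g_k)\big)$.
>
> Output $g_k$ with probability $\omega_k$.

The term $-\gamma g_k$ pulls the score toward zero. Confidence at a point persists only if new models keep supporting it.

**Theorem 3.1.** *For any $\mathcal D$, $\mathcal H$ and $\mathcal A$, and ideal annotators, logistic dynamic benchmarking runs for $\lceil16\zeta^{-2}\ln^2\frac4{\gamma\alpha}\rceil$ rounds, and its output has risk at most*
$$\kappa(\epsilon+\zeta)\cdot\mathrm{OPT}+\alpha .$$

Some deterministic $g_k$ satisfies the same bound, and it can be identified by comparing success rates.

Consider the noise model of Shirali et al. (2023), in which a $\delta$-fraction of the distribution is labeled at random. There the excess risk can be brought arbitrarily close to $2\epsilon\delta/(1-2\epsilon)$ or below, however much of the benchmark the noise occupies.

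The next theorem shows that the factor $\kappa(\epsilon)$ is optimal. We state it for all $\Gamma$.

**Theorem 3.2.** *Let $\Gamma\ge1$ and $c<c(\epsilon,\Gamma)$. For every sufficiently small $\nu>0$, there exist a distribution on three instances, a class of five classifiers with $\mathrm{OPT}=\nu$, an $\epsilon$-approximate risk minimizer with values in this class, and $\Gamma$-biased annotators, such that the output of every design has risk greater than $c\cdot\mathrm{OPT}$. This holds even if the design knows $\mathcal D$ and may include $\mathcal D$ in its mixtures.*

### 3.1 Challenges with biased annotators

Call a design *memoryless* if each model is trained only on data collected since the previous model was built. The logistic design is memoryless. Annotators who change their preferences can defeat every such design.

**Proposition 3.3.** *Let $\Gamma\ge(1-\epsilon)/\epsilon$. For every $T$, there are a problem with $\mathrm{OPT}=0$, builders, and $\Gamma$-biased annotators on which every memoryless design with $T$ rounds has risk exactly $1/2$.*

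In this example, each new model does well by fitting the current preferences of the annotators, and learns nothing about the label. Old data must therefore be kept. Keeping it is not sufficient, since the path design does so and can stall even with ideal annotators.

## 4 Harmonic dynamic benchmarks

We give each past dataset and each past model a weight equal to the reciprocal of its age.

> **Harmonic dynamic benchmarking.** Start from any model $h_1=g_1$ and collect its error distribution $\overline{\mathcal D}_1$. For $t=2,\dots,N$:
>
> 1. Train $h_t$ on the mixture of the $\overline{\mathcal D}_i$, $i<t$, with weights proportional to $1/(t-i)$.
> 2. Let $g_t=\operatorname{sign}\big(\sum_{j<t}h_j/(t-j)\big)$.
> 3. Collect the error distribution $\overline{\mathcal D}_t$ of $g_t$.
>
> Output the $g_t$ with the lowest success rate, stopping early if a success rate is zero.

Like the path design, this uses only majority votes and mixtures with fixed positive weights. The essential difference is that annotators face the vote. The guarantee needs no assumption on the annotators.

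**Theorem 4.1.** *Let $N=\lceil(8/(\zeta\alpha))^{11/\zeta}\rceil$. For any $\mathcal D$, $\mathcal H$, $\mathcal A$ and any annotators, the success rate against the output is less than $\max\{\alpha,\,2\,\mathrm{OPT}/\gamma\}$. For $\Gamma$-covering annotators, the risk of the output is at most $\Gamma$ times this quantity.*

The idea is as follows. Suppose all success rates are large. Then models do well on earlier data, while their votes do badly on later data. With harmonic weights, the gap between the two adds up to order $N\log N$. On a fixed example, the same gap is governed by the discrete Hilbert transform of the sequence of predictions. That operator is bounded independently of $N$, so such a gap cannot last.

To obtain the optimal factor and a polylogarithmic number of rounds, we run harmonic epochs inside the logistic design. Within an epoch, the harmonic vote tilts the odds of the model in the loop.

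> **Tilted harmonic dynamic benchmarking.** Given $\Gamma>1$ and a constant $C\ge0$, set
> $$\delta=\frac{\zeta}{12\Gamma},\quad\eta=\delta^2,\quad M=\ln\frac{4\Gamma}{\gamma\alpha},\quad N=\big\lceil(8/\delta^3)^{22/\zeta}\big\rceil,\quad\Lambda=\sum_{t=1}^NH_{t-1}.$$
> Let $s_1=0$. In epoch $k=1,\dots,K$, write $s=s_k$, set $v_1=0$, and for $t=1,\dots,N$:
>
> 1. If $t\ge2$, train $h_t$ on the normalization of $\sum_{i<t}\mu_i/(t-i)$. Let $\overline G_t$ be the mixture of the $G_i$, $i<t$, with weights proportional to $1/(t-i)$, and let $F_t(x)$ be its mean prediction. Set
> $$\psi_t=\operatorname{clip}_1(CF_t),\qquad v_t=\tfrac12(h_t-\gamma\psi_t).$$
> 2. Let $u_t=\sum_{j<t}v_j/(t-j)$. Let $G_t$ predict $1$ with probability $\sigma\big(s+\operatorname{sign}(u_t)\ln\frac1\delta\big)$.
> 3. Collect the measure $\mu_t$ against $G_t$.
>
> At the end of the epoch, set
> $$s_{k+1}=\operatorname{clip}_M\Big(s+\frac\eta\Lambda\sum_{t=1}^Na_tu_t\Big),\qquad a_t=\frac{\delta}{\sigma(s\operatorname{sign}u_t)+\delta\,\sigma(-s\operatorname{sign}u_t)}.$$
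> Finally, draw an epoch $k$ with probability $\omega_k$ and a round $t$ of that epoch with probability $H_{t-1}/\Lambda$. Output the classifier $\widehat G_t$ that predicts $\operatorname{sign}F_t(x)$ with probability $|\psi_t(x)|$ and otherwise follows $\overline G_t$.

The design never sees an unbiased sample of $\mathcal D$ and never estimates the bias.

**Theorem 4.2.** *Tilted harmonic dynamic benchmarking runs for $(\Gamma/\zeta)^{O(1/\zeta)}\log^2\frac1{\gamma\alpha}$ rounds. For any $\mathcal D$, $\mathcal H$ and $\mathcal A$, the following hold.*

*(a) With $\Gamma$-biased annotators and $C=\frac{1+\Gamma\kappa'}{\Gamma-1}$, the output has risk at most $c(\epsilon+\zeta,\Gamma)\cdot\mathrm{OPT}+\alpha$.*

*(b) With $\Gamma$-covering annotators and $C=0$, the output has risk at most $\frac{2\Gamma}{\gamma}\mathrm{OPT}+\alpha$.*

For fixed $\zeta$, the number of rounds is polynomial in $\Gamma$. Letting $\zeta\to0$ in Theorems 3.1 and 4.2, and comparing with Theorem 3.2, gives our main result.

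**Corollary 4.3.** *For every $\epsilon\in(0,1/2)$ and $\Gamma\ge1$, the limit of dynamic benchmarking with $\Gamma$-biased annotators is exactly $c(\epsilon,\Gamma)$. With $\Gamma$-covering annotators, it lies between $\frac{\Gamma}{2(1-2\epsilon)}$ and $\frac{2\Gamma}{1-2\epsilon}$.*

The two terms of (1) come from different obstacles. In the first, overreported noise inside a hard region makes that region look unlearnable. In the second, overreported noise elsewhere hides a region that is perfectly learnable.

## 5 Finite samples

We now count the examples reported by ideal annotators. The organizer observes the number of attempts, is told if a model has zero risk, and may optimize over $\mathcal H$ on the collected samples. This optimization replaces the black box $\mathcal A$, so Theorem 3.2 does not apply.

**Theorem 5.1.** *Let $\mathcal H$ have VC dimension $d\ge1$, let $\xi,\alpha,\beta\in(0,1/2)$, and put $m=\lceil\log_2(1/\alpha)\rceil$. There is a procedure that, for every $\mathcal D$, collects*
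$$\widetilde O\Big(\big(d+\log\tfrac1\beta\big)\big(m^3/\xi^{2}+m^4\big)\Big)$$
*examples and, with probability at least $1-\beta$, outputs a classifier of risk at most $(1+\xi)\mathrm{OPT}+\alpha$. Here $\widetilde O$ hides a factor logarithmic in $m/\xi$. Conversely, if $\alpha\le\xi$ and $\xi,\beta$ are below an absolute constant, every such procedure needs $\Omega(d/\xi^2)$ examples.*

Ordinary sampling needs $\Omega(d/\alpha)$ examples in general, even without noise (Ehrenfeucht et al., 1989). With noise, it needs order $d/(\xi^2\,\mathrm{OPT})$ examples for relative error $\xi$ (Devroye & Lugosi, 1995). Adversarial collection replaces the factor $1/\mathrm{OPT}$ by a polylogarithm. The saving is in the size of the dataset, since unsuccessful attempts are not charged.

## 6 Discussion

Label noise and bounded annotator bias each cost a dynamic benchmark a constant factor of $\mathrm{OPT}$, and (1) gives their exact joint cost. The two behave differently. Better model builders remove the cost of noise, since $\kappa(\epsilon)\to1$ as $\epsilon\to0$. They do not remove the cost of bias, since $c(\epsilon,\Gamma)\to(1+\Gamma)/2$.

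Our designs suggest putting an ensemble in the loop, randomizing its predictions, and letting old data fade slowly. We have not tested these suggestions empirically, and the constants in our bounds are far from practical.

We do not claim that the round counts are optimal. In particular, we do not know whether the dependence on $1/\zeta$ in Theorem 4.2 can be made polynomial. The exact limits for covering annotators and for more than two labels also remain open.

## A Additional statements and proofs

### A.1 Three lemmas

In the proofs of Theorems 3.1 and 4.2, we fix $f\in\mathcal H$, put $z=\mathbb 1\{f(x)\ne y\}$, and prove the bound with $R(f)$ in place of $\mathrm{OPT}$. Taking the infimum over $f$ completes each proof.

If $h$ is trained on a distribution with density proportional to $q$, then $\mathbb E[q\,\mathbb 1\{h\ne y\}]\le\mathbb E[q(z+\epsilon)]$. Equivalently,
$$\mathbb E[q\,(yh-2\zeta)]\ge\mathbb E[q\,(\gamma-2z)].\tag{3}$$

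**Lemma A.1.** *Let $\eta,M,K,\omega_k$ be as in (2). Let $s_1=0$ and $s_{k+1}=\operatorname{clip}_M(s_k+\eta\Delta_k)$, where $\Delta_k:\mathcal X\to[-1,1]$. Put $w_k=\sigma(-ys_k)$. If real numbers $r_k$ satisfy*
$$\mathbb E[w_k\,y\Delta_k]\ge r_k+2\eta\,\mathbb E\,w_k\qquad(k=1,\dots,K),$$
*then $\sum_k\omega_kr_k\le2e^{-M}$.*

*Proof.* Let $\ell(m)=\ln(1+e^{-m})$ and $L_k=\mathbb E\,\ell(ys_k)$. We have $\ell'(m)=-\sigma(-m)$. For $|m'-m|\le\eta$ we have $\ell''(m')\le\sigma(-m')\le2\sigma(-m)$. Clipping increases the loss only when the margin exceeds $M$, and then by at most $\eta e^{-M}$. Taylor's theorem gives
$$
\begin{aligned}
L_{k+1}&\le L_k-\eta\,\mathbb E[w_ky\Delta_k]+\eta^2\,\mathbb E\,w_k+\eta e^{-M}\\
&\le L_k-\eta^2\,\mathbb E\,w_k-\eta(r_k-e^{-M}).
\end{aligned}
$$
For $m\ge0$, we have $\ell(m)\le e^{-m}\le2\sigma(-m)$. For $-M\le m<0$, we have $\ell(m)\le2M\le4M\sigma(-m)$. Hence $\mathbb E\,w_k\ge L_k/(4M)$. With $\rho=\eta^2/(4M)$,
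$$L_{k+1}\le(1-\rho)L_k-\eta(r_k-e^{-M}).$$
Since $\rho K\ge M\ge1$, we have $(1-\rho)^K\le e^{-M}$ and $S:=\sum_k(1-\rho)^{K-k}\ge1/(2\rho)\ge1/\eta$. Unrolling from $L_1=\ln2$ yields
$$0\le L_{K+1}\le e^{-M}-\eta S\Big(\sum_k\omega_kr_k-e^{-M}\Big),$$
which proves the claim. ∎

The next lemma uses the theorem of Bañuelos and Kwaśnicki (2019): for $p\ge2$, the map $(v_i)\mapsto\big(\sum_{j\ne i}v_j/(j-i)\big)_i$ has norm $\pi\cot\frac{\pi}{2p}\le2p$ on $\ell^p(\mathbb Z)$.

**Lemma A.2.** *Let $\theta\in(0,1]$, $\beta\in(0,1/4]$ and $N\ge(2/\beta)^{11/\theta}$. For $v\in[-1,1]^N$, put*
$$u_i=\sum_{j<i}\frac{v_j}{i-j},\qquad u_i^+=\sum_{j>i}\frac{v_j}{j-i}.$$
*Call $i$ regular if $H_{N-i}\ge H_N/3$ and $|u_i^+-u_i|\le\theta H_{N-i}$. Then at most $\beta N$ indices are irregular. Moreover, $\Lambda=\sum_{i=1}^NH_{N-i}$ satisfies $\Lambda\ge NH_N/2$.*

*Proof.* Take $p=\theta\ln N/(4e)$, so that $p\ge\ln(2/\beta)\ge2$. The cited theorem gives $\sum_i|u_i^+-u_i|^p\le(2p)^pN$. The number of $i$ with $|u_i^+-u_i|>\frac\theta2\ln N$ is therefore at most $Ne^{-p}\le\beta N/2$.

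Since $H_n\ge\ln(n+1)$, at most $\sqrt N\le\beta N/2$ indices have $H_{N-i}<\frac12\ln N$. Every remaining index is regular, because $H_N\le\frac32\ln N$. Finally, $\Lambda=N(H_N-1)\ge NH_N/2$. ∎

**Lemma A.3.** *Let $\Gamma>1$, $\kappa\ge1$, $B=1+\Gamma\kappa$ and $\pi\in[0,1]$. Put*
$$\tau=\operatorname{clip}_1\Big(\frac{(2\pi-1)B}{\Gamma-1}\Big),\qquad\hat\pi=\max(\tau,0)+(1-|\tau|)\pi .$$
*Then $\hat\pi\le\pi(1+\tau)$ and $\Gamma\pi(\kappa-\tau)+\hat\pi\le\max\{B/2,\ 1+\Gamma(\kappa-1)\}$.*

*Proof.* If $\pi\le1/2$, then $\hat\pi=\pi(1+\tau)$. If $\pi>1/2$, then $\hat\pi=\pi+\tau(1-\pi)\le\pi(1+\tau)$. This proves the first inequality.

Let $W$ be the left side of the second inequality. There are three cases.

- If $\pi\le1/2$, then $W=B\pi+(\Gamma-1)\pi|\tau|\le B\pi+B\pi(1-2\pi)=2B\pi(1-\pi)\le B/2$.
- If $\pi>1/2$ and $\tau<1$, then $W=B\pi-\tau(\Gamma\pi-1+\pi)\le B\pi-\tau(\Gamma-1)/2=B/2$.
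- If $\tau=1$, then $W=\Gamma\pi(\kappa-1)+1\le1+\Gamma(\kappa-1)$. ∎

### A.2 Proof of Theorem 3.1

The data in round $k$ has density $w_k=\sigma(-ys_k)$. We claim that, at every $(x,y)$,
$$w_k(\gamma-2z-\gamma yg_k)\ge\gamma\big(\mathbb 1\{g_k\ne y\}-\kappa'z\big).\tag{4}$$
Recall that $\gamma-2=-\gamma\kappa'$ and $\kappa'\ge1$.

- If $g_k$ is wrong, then $w_k\in[1/2,1]$. For $z=0$ the left side is $2\gamma w_k\ge\gamma$. For $z=1$ it is $\gamma w_k(1-\kappa')\ge\gamma(1-\kappa')$.
- If $g_k$ is right, then $w_k\le1/2$. For $z=0$ the left side is $0$. For $z=1$ it is $-\gamma w_k(1+\kappa')\ge-\gamma\kappa'$.

Let $\Delta_k=(h_k-\gamma g_k)/2$. By (3) and (4),
$$\mathbb E[w_ky\Delta_k]\ge\zeta\,\mathbb E\,w_k+\frac\gamma2\big(R(g_k)-\kappa'R(f)\big).$$
Since $\zeta=2\eta$, Lemma A.1 gives
$$\sum_k\omega_kR(g_k)\le\kappa'R(f)+4e^{-M}/\gamma=\kappa'R(f)+\alpha.\qquad∎$$

### A.3 Proof of Theorem 3.2

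Write $\kappa=\kappa(\epsilon)$. Let $\mathcal X=\{o,x_+,x_-\}$, and define $f(o)=f(x_+)=1$ and $f(x_-)=-1$. Call a classifier *blind* if it gives $x_+$ and $x_-$ the same label. Let $\mathcal H$ consist of $f$ and the four blind classifiers.

The annotators always use $b=1$ on the errors of $f$ and $b=1/\Gamma$ elsewhere. The builders return the best blind classifier if it is within $\epsilon$ of optimal, and $f$ otherwise. This is a valid $\epsilon$-approximate risk minimizer.

For $\epsilon_0\in[0,\epsilon)$, let $J$ be the random blind classifier that predicts $-1$ at $o$ with probability $\epsilon_0$ and labels the pair $\{x_+,x_-\}$ by one fair coin. In each instance below, we check that
$$R_{\mathcal P}(J)-R_{\mathcal P}(f)\le\epsilon\tag{5}$$
when $\mathcal P$ is $\mathcal D$ or the error distribution of a blind classifier.

By linearity, (5) then holds for all mixtures of these distributions, so the builders answer every such mixture with a blind classifier. Combinations of blind classifiers are blind. By induction, every classifier that a design forms is blind.

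*First instance.* Put mass $\Gamma\kappa\nu/2$ on each of $(x_+,1)$ and $(x_-,-1)$. Put mass $\nu/2$ on each of $(x_+,-1)$ and $(x_-,1)$, and the rest on $(o,1)$. Then $R(f)=\nu$, and every blind classifier has risk at least $(1+\Gamma\kappa)\nu/2$. In particular $\mathrm{OPT}=\nu$.

Take $\epsilon_0=0$, so that $J$ and $f$ agree at $o$. On $\{x_+,x_-\}$, the measure collected against any blind classifier has mass $\kappa\nu/2$ where $f$ is right and mass $\nu/2$ where $f$ is wrong. The left side of (5) is thus at most
$$\frac{(\kappa-1)\nu/4}{(\kappa+1)\nu/2}=\epsilon .$$
For $\mathcal P=\mathcal D$ it is $O(\nu)$, which is at most $\epsilon$ for small $\nu$.

*Second instance.* Let $r=2\Gamma(\epsilon+\epsilon_0)/(1-2\epsilon)$. Put mass $r\nu$ on each of $(x_+,1)$ and $(x_-,-1)$, mass $\nu$ on $(o,-1)$, and the rest on $(o,1)$. For small $\nu$, we have $\mathrm{OPT}=R(f)=\nu$, and every blind classifier has risk at least $(1+r)\nu$.

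If a blind $g$ has $g(o)=1$, the collected measure has mass $\nu$ on $(o,-1)$ and mass $r\nu/\Gamma$ on one of $x_\pm$. The left side of (5) equals
$$\frac{r/(2\Gamma)-\epsilon_0}{1+r/\Gamma}=\epsilon .$$
If $g(o)=-1$, or if $\mathcal P=\mathcal D$, then $\mathcal P$ concentrates on $(o,1)$ as $\nu\to0$. The left side of (5) then tends to $\epsilon_0<\epsilon$, so (5) holds for small $\nu$.

As $\epsilon_0\to\epsilon$, we have $1+r\to1+\Gamma(\kappa-1)$. For any $c<c(\epsilon,\Gamma)$, one of the two instances therefore proves the theorem. ∎

### A.4 Proof of Proposition 3.3

Let $x=(x_0,\dots,x_T)$ be uniform on $\{-1,1\}^{T+1}$, let $y=x_0$, and let $\mathcal H$ be the set of coordinate functions. After $t-1$ models have been built, the annotators use $b=1$ if $x_t=y$ and $b=1/\Gamma$ otherwise.

Suppose inductively that the first $t-1$ models are $x_1,\dots,x_{t-1}$. The error event of any combination of them is independent of the event $x_t=y$. So $x_t$ has risk $1/(1+\Gamma)\le\epsilon$ on every newly collected error distribution, and on every mixture of these. The builders may therefore return $x_t$.

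The output is a function of $x_1,\dots,x_T$, which is independent of $y$. ∎

### A.5 Proof of Theorem 4.1

Suppose every success rate is at least $Z_0=\max\{\alpha,2\,\mathrm{OPT}/\gamma\}$. The probability density $q_i$ of $\overline{\mathcal D}_i$ is then at most $1/Z_0$. Consider
$$S=\sum_{1\le i<t\le N}\frac{\mathbb E[q_i\,yh_t]}{t-i}.$$

On each training mixture, the best risk in $\mathcal H$ is at most $\mathrm{OPT}/Z_0\le\gamma/2$. The mean of $yh_t$ on that mixture is therefore at least $1-\gamma-2\epsilon=2\zeta$. This gives $S\ge2\zeta\Lambda$, with $\Lambda$ as in Lemma A.2.

Now apply Lemma A.2 at each $x$, with $v_j=h_j(x)$, $\theta=\zeta$ and $\beta=\zeta\alpha/4$. We have $S=\mathbb E\sum_iq_i\,yu_i^+$. Wherever $q_i>0$, the vote $g_i$ is wrong, so $yu_i\le0$. This also holds for $i=1$, since $u_1=0$.

A regular index thus contributes at most $\zeta H_{N-i}q_i$, and an irregular index contributes at most $H_N/\alpha$. Since $\mathbb E\,q_i=1$,
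$$S\le\zeta\Lambda+\beta NH_N/\alpha\le\tfrac32\zeta\Lambda .$$
This contradicts $S\ge2\zeta\Lambda$. The claim about risk follows from the definition of covering. ∎

### A.6 Proof of Theorem 4.2

The number of rounds is $KN$, which has the stated order.

Fix an epoch. Put $w=\sigma(-ys)$, $\pi_t=\pi_{G_t}$ and $\Delta=\Lambda^{-1}\sum_ta_tu_t$. Since $a_t\in[\delta,1]$ and $|u_t|\le H_{t-1}$, we have $|\Delta|\le1$. Let $q_t\in[0,\pi_t]$ be the density of $\mu_t$. For $t\ge2$, define
$$\lambda_t=\frac{H_{t-1}}\Lambda,\qquad\bar q_t=\frac1{H_{t-1}}\sum_{i<t}\frac{q_i}{t-i},\qquad\bar\pi_t=\frac1{H_{t-1}}\sum_{i<t}\frac{\pi_i}{t-i}=\frac{1-yF_t}2 .$$
Then $\sum_t\lambda_t=1$, and $h_t$ is trained on the density proportional to $\bar q_t$. Steps 1 and 2 take place at a fixed $(x,y)$.

**Step 1: the tilt absorbs the annotators' choices.** By the definition of $G_t$,
$$\pi_t=a_tw\ \text{ if }y=\operatorname{sign}u_t,\qquad\pi_t=a_tw/\delta\ \text{ otherwise}.$$
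In particular, $\delta w\le\pi_t\le w/\delta$. We claim that
$$q_t\,yu_t\le wa_t\,yu_t+\delta\pi_t|u_t| .\tag{6}$$
In the first case, $yu_t\ge0$ and $q_t\le a_tw$. In the second case, the left side is nonpositive and the right side is zero.

**Step 2: exchange the future for the past.** Apply Lemma A.2 to $(v_t(x))_t$ with $\theta=\zeta/2$ and $\beta=\delta^3/4$. For regular $i$, we have $|u_i|\le H_N\le3H_{N-i}$, so (6) gives
$$q_i\,yu_i^+\le q_i\,yu_i+\theta H_{N-i}q_i\le wa_i\,yu_i+H_{N-i}(3\delta\pi_i+\theta q_i).$$
For irregular $i$, the bounds $q_i\le w/\delta$ and $|u_i|,|u_i^+|\le H_N$ give
$$q_i\,yu_i^+\le wa_i\,yu_i+2H_Nw/\delta .$$
These last error terms add up to at most $2\beta NH_Nw/\delta\le\delta^2\Lambda w$.

Exchanging the order of summation shows that $\sum_iq_iu_i^+=\Lambda\sum_t\lambda_t\bar q_tv_t$. It also shows that $\sum_iH_{N-i}q_i=\Lambda\sum_t\lambda_t\bar q_t$, and likewise for $\pi$. Summing over $i$ and dividing by $\Lambda$, we get
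$$\sum_t\lambda_t\bar q_t\,yv_t\le w\,y\Delta+\sum_t\lambda_t(3\delta\bar\pi_t+\theta\bar q_t)+\delta^2w .$$
Since $\bar\pi_t\ge\delta w$, this implies
$$w\,y\Delta\ge2\delta^2w+\sum_t\lambda_t\big(\bar q_t(yv_t-\theta)-6\delta\bar\pi_t\big).$$

**Step 3: use the builders' guarantee.** Take expectations. In both (a) and (b), we have $\mathbb E\,\bar\pi_t\le\Gamma\,\mathbb E\,\bar q_t$. Also $\theta+6\delta\Gamma=\zeta$ and $\eta=\delta^2$. Using (3) in the second line,
$$
\begin{aligned}
\mathbb E[w\,y\Delta]-2\eta\,\mathbb E\,w&\ge\sum_t\lambda_t\,\mathbb E[\bar q_t(yv_t-\zeta)]\\
&\ge\frac12\sum_t\lambda_t\,\mathbb E[\bar q_t(\gamma-2z-\gamma y\psi_t)].
\end{aligned}\tag{7}
$$

**Step 4: relate this to the risk.** Let $c=c(\epsilon+\zeta,\Gamma)$ in case (a), and $c=2\Gamma/\gamma$ in case (b). We show that
$$\mathbb E[\bar q_t(\gamma-2z-\gamma y\psi_t)]\ge\frac\gamma\Gamma\big(R(\widehat G_t)-cR(f)\big).\tag{8}$$

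In case (b), $\psi_t=0$ and $\widehat G_t=\overline G_t$. Then (8) follows from $\mathbb E\,\bar q_t\ge R(\overline G_t)/\Gamma$ and $\bar q_t\le1$.

In case (a), fix $(x,y)$ and apply Lemma A.3 with $\pi=\bar\pi_t$ and $\kappa=\kappa'$. Since $2\bar\pi_t-1=-yF_t$, the lemma's $\tau$ equals $-y\psi_t$. Its $\hat\pi$ is the probability that $\widehat G_t$ errs at $(x,y)$. We also have $\bar\pi_t/\Gamma\le\bar q_t\le\bar\pi_t$.

- If $z=0$, the integrand is $\gamma\bar q_t(1+\tau)\ge\frac\gamma\Gamma\bar\pi_t(1+\tau)\ge\frac\gamma\Gamma\hat\pi$.
- If $z=1$, the integrand is $-\gamma\bar q_t(\kappa'-\tau)\ge-\gamma\bar\pi_t(\kappa'-\tau)\ge\frac\gamma\Gamma(\hat\pi-c)$.

Integrating proves (8).

**Step 5: combine the epochs.** By (7) and (8), Lemma A.1 applies with
$$r_k=\frac\gamma{2\Gamma}\Big(\sum_t\lambda_tR(\widehat G_t)-cR(f)\Big),$$
where the $\widehat G_t$ belong to epoch $k$. The output therefore has risk at most $cR(f)+4\Gamma e^{-M}/\gamma=cR(f)+\alpha$. ∎

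### A.7 Proof of Theorem 5.1

We use three standard facts. Each holds with probability at least $1-\beta'$.

1. For a class of sets of VC dimension at most $d$, a sample of size $O((d\log\frac1\tau+\log\frac1{\beta'})/\tau)$ from $Q$ satisfies $Q(S)/2-\tau\le\widehat Q(S)\le2Q(S)+\tau$ for all $S$ in the class (Li et al., 2001).
2. For a class of VC dimension at most $d$, empirical risk minimization on $O((d+\log\frac1{\beta'})/\tau^2)$ examples has excess risk at most $\tau$ (Anthony & Bartlett, 1999).
3. By a Chernoff bound, the number of attempts needed to collect $O(\log\frac1{\beta'})$ errors of a classifier determines its risk within a factor of two.

Every application uses fresh examples. There are $\mathrm{poly}(m/\xi)$ applications, so we take $\beta'=\beta/\mathrm{poly}(m/\xi)$ and assume that all succeed. The procedure aborts if a loop exceeds the bounds proved below. If it meets a classifier of zero risk, it outputs that classifier.

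**A refinement step.** Let $g$ have risk $r>0$, let $\bar r=\max(r,\alpha)$, and let $\theta\in(0,1/2]$. We construct $g'$ with
$$R(g')\le\mathrm{OPT}+\theta\bar r.\tag{9}$$
For $S\subseteq\mathcal X$, put $A(S)=\Pr(x\in S,\,g(x)\ne y)$ and $B(S)=\Pr(x\in S,\,g(x)=y)$. Let $g^U$ be $g$ with its predictions flipped on $U$. The plan is to find a small region $U$ outside which no member of $\mathcal H$ gains much over $g$.

Start with $U=\mathcal X$. Estimate $R(g^U)$ and $\bar r$ within a factor of two. Stop if the first estimate is at most $256$ times the second. Otherwise, shrink $U$ as described next and repeat. Thus $R(g^U)>64\bar r$ whenever we shrink, and $R(g^U)\le1024\bar r$ when we stop.

*Shrinking.* Let $Q$ and $Q'$ be the $\mathcal X$-marginals of the error distributions of $g$ and $g^U$. For $S\subseteq U$,
$$Q(S)=A(S)/r,\qquad Q'(S)=B(S)/R(g^U).$$
Set $\tau=\theta/(144m)$ and $V=U$. Using fresh samples as in fact 1, look for $h\in\mathcal H$ such that $S_h=V\cap\{h\ne g\}$ satisfies
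$$\widehat Q(S_h)\ge16\,\widehat Q'(S_h)+19\tau .$$
The sets $S_h$ form a class of VC dimension at most $d$. If such an $h$ exists, remove $S_h$ from $V$ and repeat. Otherwise, replace $U$ by $U'=U\setminus V$.

By fact 1, each removed set satisfies $Q(S_h)\ge4Q'(S_h)+\tau$. The removed sets are disjoint, so there are at most $1/\tau$ of them, and $Q'(U')\le1/4$. Hence
$$R(g^{U'})\le r+B(U')\le r+R(g^U)/4\le R(g^U)/2 .$$
It follows that we shrink at most $m$ times.

For the final $V$ of a shrinking step, fact 1 shows that every $f\in\mathcal H$ satisfies $Q(S_f)\le64Q'(S_f)+72\tau$. Since $R(g^U)>64r$, this gives
$$A(S_f)-B(S_f)\le72\tau r .$$
The left side is exactly the increase in risk from replacing $f$ by $g$ on $V$.

*Fitting.* For the final $U$, let $f_U$ equal $f$ on $U$ and $g$ elsewhere. The discarded sets $V$ partition $\mathcal X\setminus U$. Therefore, for every $f\in\mathcal H$,
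$$R(f_U)\le R(f)+72m\tau r=R(f)+\theta r/2 .$$
Collect data against the uniform mixture of $g$ and $g^U$. On $U\times\{-1,1\}$, the pooled distribution has constant density $1/(r+R(g^U))\ge1/(1025\bar r)$ with respect to $\mathcal D$.

Apply fact 2 to the class $\{f_U:f\in\mathcal H\}$ with accuracy $\theta/2050$. These classifiers agree outside $U$, so the result $g'$ satisfies $R(g')\le\inf_fR(f_U)+\theta\bar r/2$. This proves (9).

The refinement step uses $\widetilde O\big((d+\log\frac1\beta)\,m/\tau^2\big)=\widetilde O\big((d+\log\frac1\beta)\,m^3/\theta^2\big)$ examples.

**Iteration.** Start from any classifier and refine $m$ times with $\theta=1/2$. Each step maps risk $r$ to at most $\mathrm{OPT}+(r+\alpha)/2$, so we reach risk at most $2\,\mathrm{OPT}+2\alpha$. One more step with $\theta=\xi/2$ gives risk at most $(1+\xi)\mathrm{OPT}+\alpha$. The total number of examples is as stated.

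**Lower bound.** Reaching excess risk $2\xi$ with failure probability below $1/64$ requires $\Omega(d/\xi^2)$ ordinary examples. This holds already for distributions on a shattered set with $\Pr(y=1\mid x)=\frac12\pm O(\xi)$ (Anthony & Bartlett, 1999, Theorem 5.2 and its proof).

For small $\xi$, every classifier has risk at least $1/4$ on these distributions. By Markov's inequality, a procedure that collects $n$ errors can be simulated from $512n$ ordinary examples, except with probability $1/128$. When $\alpha\le\xi$, its guarantee implies excess risk at most $2\xi$. For $\beta<1/128$, it follows that $n=\Omega(d/\xi^2)$. ∎
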